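# THE RANK–LOSS FRONTIER OF PERSONALIZED FEDERATED LORA WITH STRONGLY CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In personalized federated LoRA, clients share a right factor and keep private left factors. One truncated SVD finds the shared factor that best reconstructs their updates, but that factor need not minimize their losses. We determine how closely a protocol can approach the best shared rank-$r$ factor, for one layer with smooth, strongly convex client losses of condition number $\kappa$. If the output may have rank $\rho r$, where $1\le\rho<\kappa$, the threshold for the worst-case ratio of excess losses is

$$\alpha(\kappa,\rho)=1+\Big(\sqrt{\rho(\kappa-1)}-\sqrt{\kappa(\rho-1)}\Big)^2 .$$

With exact gradients and full participation, every larger ratio is attained, up to a geometrically decaying error, using polynomial communication and no left factors. Every smaller ratio requires $e^{\Omega(r^2)}$ bits when $r$ is large and the layer is wide enough, even with arbitrary messages and unlimited local computation. For input width $k$, matching the rank-$r$ optimum has the sharp rank threshold $R^\star=\kappa rk/(k+(\kappa-1)r)$. At any fixed factor above it, $\tilde O(\sqrt\kappa)$ rounds and $\tilde O(\kappa rk)$ numbers per client suffice. At any fixed factor below it, $e^{\Omega(rk)}$ bits are necessary for large $rk$.

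## 1 Introduction

Low-Rank Adaptation (LoRA) writes a weight update as a product $BA$ of two thin matrices (Hu et al., 2022). Personalized federated LoRA gives client $i$ the update $B_iA$, where $A$ is common and $B_i$ stays on the client (Guo et al., 2025). Training therefore amounts to choosing one input subspace that serves every client.

Our starting point is PERSIA (Anonymous, 2026). Its clients reveal only the right Gram matrices of their updates, and its server extracts the leading eigenspace of their sum. This minimizes the Frobenius reconstruction error over all shared rank-$r$ factors.

**Challenges.** Reconstruction error equals excess loss, up to scale, only for isotropic quadratic losses. For other losses, the analysis of PERSIA bounds gradients in the factors, up to a floor. Removing the floor would still leave open whether the subspace is good, because the rank constraint is nonconvex even when every loss is convex. One could spend more rounds, train longer locally, reveal the left factors, or raise the rank. This leads to the following question:

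*How close can a federated protocol get to the best shared rank-$r$ subspace for the clients' actual losses, and which resource closes the gap?*

For smooth, strongly convex losses, the worst-case answer is determined by rank, unless communication is exponential. We attain the frontier with SOFA (SOFt Aggregation). There are three main ideas:

(i) During training, the server returns a *soft projection*, with eigenvalues in $[0,1]$ and trace slightly above $r$. Hard truncation happens once, at the end.

(ii) The extra trace pays for using small messages and an approximate eigensolver. Each aggregation satisfies an exact inequality against every rank-$r$ competitor, so acceleration accumulates no error.

(iii) The worst spectrum for the final truncation also gives a hard instance for every protocol, once the best subspace is hidden among many private decoys.

**Contributions.** All results concern one adapted layer with smooth, strongly convex losses of condition number $\kappa$. We assume no similarity between clients and no exact low-rank model.

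- We identify the threshold $\alpha(\kappa,\rho)$, including its constant. Larger ratios need polynomial communication, given exact gradients and full participation (Theorem 4.3). Smaller ratios need exponential communication for large $r$ and wide layers (Theorem 5.1).
- We show that $R^\star$ separates $\tilde O(\sqrt\kappa)$-round convergence to the rank-$r$ optimal value from exponential communication.
- We show that, at unchanged rank, one round of PERSIA is asymptotically optimal in the worst case. Its ratio is at most $\kappa$ when clients train to optima of rank at most $r$, and no fixed smaller ratio is possible with $e^{o(r^2)}$ bits (Corollary 5.2).

## 2 Related Work

**LoRA in federated learning.** Analyses of factor sharing with general smooth losses establish stationarity or convergence to a stationary neighborhood (Guo et al., 2025; Anonymous, 2026; Xu et al., 2026). They allow nonconvex losses and stochastic gradients, which we do not. They do not compare with the best shared subspace.

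**Shared representations.** Collins et al. (2021) recover a planted linear representation under conditions on the covariates and on task diversity. Wang et al. (2016) study distributed nuclear-norm and greedy methods. Our benchmark is the best rank-$r$ solution of an arbitrary instance.

**Rank-constrained convex optimization.** Centralized hard thresholding matches the rank-$r$ optimum at rank $O(\kappa^2r)$ (Jain et al., 2014). Liu and Barber (2020) reduce this to $O(\kappa r)$ and prove optimality within a class of thresholding methods. Their work is the closest to ours. Axiotis and Sviridenko (2022) obtain rank $O(r(\kappa+\log(1/\varepsilon)))$. These methods use $\tilde O(\kappa)$ iterations under restricted convexity. To our knowledge, the exact threshold, the trade-off below it, and the lower bound for unrestricted protocols are new.

**Ingredients of the protocol.** We use the spectral $k$-support norm (Argyriou et al., 2012; McDonald et al., 2016), which is closely related to convex multi-task feature learning (Argyriou et al., 2008). Relaxation followed by rounding appears in sparse optimization (Shalev-Shwartz et al., 2010; Pilanci et al., 2015). Testing a low-rank step only against low-rank competitors is an idea used by Allen-Zhu et al. (2017) and by Liu and Barber (2020). The outer iteration is an accelerated proximal method (Tseng, 2008), and the eigensolver is randomized subspace iteration (Halko et al., 2011).

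**Communication lower bounds.** Arjevani and Shamir (2015) bound the rounds needed for distributed convex optimization. Our argument instead follows work on combinatorial auctions, where a good solution is hidden in an instance of set disjointness (Nisan, 2002; Dobzinski and Vondrák, 2013).

## 3 Methodology

This section defines soft aggregation and states its two guarantees. Pseudocode is in Appendix A, and proofs are in Appendix B.

### 3.1 Soft right-subspace aggregation

**Notation.** Client $i\in\{1,\dots,N\}$ has a loss $f_i$ of its update $W_i\in\mathbb R^{d\times k}$. We normalize $\min f_i=0$, so $f_i$ measures excess over the client's own optimum. The protocol does not use this normalization. A letter without a client index denotes the vertical stack, as in $W=[W_1;\dots;W_N]$. Unmarked matrix norms are Frobenius norms.

The updates have the form $B_iA$ with a common $A\in\mathbb R^{R\times k}$ exactly when $\operatorname{rank}W\le R$. For integers $1\le r\le R<k$, define

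$$F(W):=\sum_{i=1}^Nf_i(W_i),\qquad \mathrm{OPT}_r:=\min_{\operatorname{rank}W\le r}F(W),\qquad \Delta:=F(0)-\mathrm{OPT}_r .$$

A protocol returns $\hat W$ of rank at most $R$ and is compared with $\mathrm{OPT}_r$. For real $x\ge1$, the soft projections of budget $x$ are

$$\mathcal P_x:=\{P\in\mathbb R^{k\times k}:\ 0\preceq P\preceq I,\ \operatorname{tr}P\le x\}.$$

**Personalized protocol.** Fix a slack $\delta\in(0,1]$. The routine $\mathrm{Soft}(C,\eta,x)$ takes client matrices $C_i\in\mathbb R^{d\times k}$, a parameter $\eta>0$, and a budget $x$. Put

$$M:=\sum_iC_i^\top C_i,\qquad x':=(1+\delta)x,\qquad s:=\min\Big\{k,\ \Big\lceil x'\Big(1+\frac9{\delta\eta}\Big)\Big\rceil\Big\}. \tag{1}$$

**Client-side.** Given a broadcast $Q\in\mathbb R^{k\times s}$, client $i$ returns $Q^\top C_i^\top C_i$. This message has the shape of a right factor with $s$ rows. It depends on $C_i$ only through its right Gram matrix.

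**Server-side.** The server draws a standard Gaussian $Q_0\in\mathbb R^{k\times s}$ and obtains $M^tQ_0$ and $M^{t+1}Q_0$ in $t+1$ rounds. If $s=k$, it uses $Q_0=I$ and $t=0$. Let $\Pi$ project onto the range of $M^tQ_0$. The server diagonalizes

$$\Pi M\Pi=\sum_{j=1}^k\omega_jv_jv_j^\top,\qquad \omega_1\ge\dots\ge\omega_k\ge0 .$$

If at most $x'$ eigenvalues are positive, it sets $p_j=\mathbf 1\{\omega_j>0\}$. Otherwise, by continuity, it can choose $w>0$ such that

$$p_j:=\min\big\{1,\ (\sqrt{\omega_j}/w-\eta)_+\big\}\quad\text{satisfies}\quad\sum_jp_j=x'. \tag{2}$$

It broadcasts $P:=\sum_jp_jv_jv_j^\top\in\mathcal P_{x'}$, which has rank at most $s$.

**Client update.** Client $i$ computes $Z_i=C_i(\eta I+P)^{-1}P$ locally.

**Training and rebasing.** SOFA uses this routine as the proximal step of an accelerated gradient method. After the last iteration, the clients take one gradient step to obtain $V_i$ and aggregate once more. The first $\min\{R,s\}$ vectors $v_j^\top$ become the rows of $A$, and client $i$ sets $B_i=V_iA^\top$.

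### 3.2 Guarantees for soft aggregation

The first guarantee says that $P$ captures as much of a reweighted stack as any competitor of budget $x$. It needs no spectral gap.

**Proposition 3.1 (Exact comparison from small messages).** *Let $\beta_0\in(0,1)$ and $t\ge c\,\delta^{-1}\log(2k/(\delta\beta_0))$, for a large absolute constant $c$. With probability at least $1-\beta_0$, the matrix $G:=C(\eta I+P)^{-1}$ satisfies*

$$\operatorname{tr}(GP'G^\top)\le\operatorname{tr}(GPG^\top)\qquad\text{for every }P'\in\mathcal P_x. \tag{3}$$

The second guarantee bounds the cost of hard truncation. For $\kappa\ge1$, let

$$\varphi_\kappa(p):=\frac{(1-p)_+}{1+(\kappa-1)p}.$$

Define $\alpha_k(\kappa,x,R)$ as the least $\alpha\ge1$ such that

$$n-R\le\alpha\,n\,\varphi_\kappa(x/n)\qquad\text{for }n=1,\dots,k, \tag{4}$$

and as $\infty$ if there is none.

**Proposition 3.2 (Rounding).** *Let $P$ and $A$ be obtained from $\mathrm{Soft}(V,\eta,x)$. For every $\kappa\ge1$ with $\alpha_k(\kappa,x',R)<\infty$,*

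$$\|V-VA^\top A\|^2\le\alpha_k(\kappa,x',R)\,\operatorname{tr}\big(V\varphi_\kappa(P)V^\top\big). \tag{5}$$

**Proposition 3.3 (Closed forms).** *For $\kappa,\rho\ge1$, define*

$$\alpha(\kappa,\rho):=1+\Big(\sqrt{\rho(\kappa-1)}-\sqrt{\kappa(\rho-1)}\Big)_+^2,\qquad R^\star(\kappa,x,k):=\frac{\kappa xk}{k+(\kappa-1)x}.$$

*(i) $\alpha(\kappa,\rho)=\sup_{0<p<1}(1-\rho p)/\varphi_\kappa(p)$. Hence $\alpha_k(\kappa,x,R)\le\alpha(\kappa,R/x)$ when $R\ge x$.*

*(ii) If $R\ge R^\star(\kappa,x,k)$, then $\alpha_k(\kappa,x,R)=1$.*

*(iii) If $R\le x<R+1$, then $\alpha_k(\kappa,x,R)\le\kappa/(1+R-x)$.*

We abbreviate $R^\star:=R^\star(\kappa,r,k)$.

## 4 Convergence analysis

We now bound the loss of the returned adapters relative to the global rank-$r$ optimum.

**Assumption 4.1 (Smooth and strongly convex).** *There are known $0<\mu\le L$ such that, for all $i$ and all $U,U'\in\mathbb R^{d\times k}$,*

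$$\tfrac\mu2\|U'-U\|^2\le f_i(U')-f_i(U)-\langle\nabla f_i(U),U'-U\rangle\le\tfrac L2\|U'-U\|^2 .$$

*We write $\kappa:=L/\mu$.*

**Assumption 4.2 (Access).** *All clients take part in every round and can evaluate $\nabla f_i$ exactly.*

**Theorem 4.3 (Global guarantee for SOFA).** *Under Assumptions 4.1 and 4.2, let $\delta\in(0,1]$, $\varepsilon,\beta\in(0,1)$, and $\Gamma:=2Nk\kappa/(\delta\varepsilon\beta)$. SOFA uses*

$$O\big(\sqrt\kappa\,\delta^{-3/2}\log(2/\varepsilon)\log\Gamma\big)\ \text{rounds},$$

*with messages of $O(r\sqrt{\kappa/\delta})$ rows and $k$ columns. It returns $\hat W_i=B_iA$, where $A$ has at most $R$ rows. If $\hat\alpha:=\alpha_k((1+\delta)\kappa,(1+\delta)^2r,R)$ is finite, then with probability at least $1-\beta$,*

$$F(\hat W)\le\hat\alpha\,(\mathrm{OPT}_r+\varepsilon\Delta). \tag{6}$$

*In particular:*

*(i)* Ratio. *If $\rho:=R/r\ge(1+\delta)^2$, then $\hat\alpha\le\alpha\big((1+\delta)\kappa,\ \rho/(1+\delta)^2\big)$. If $R=r$ and $3\delta r<1$, then $\hat\alpha\le(1+\delta)\kappa/(1-3\delta r)$.*

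*(ii)* Threshold. *If $R\ge(1+\delta)^3R^\star$, then $F(\hat W)\le\mathrm{OPT}_r+\varepsilon\Delta$.*

**Discussion.** Part (i) reaches every ratio above $\alpha(\kappa,\rho)$. The slack $\delta$ can be chosen independently of $r$ and $k$ when $\rho>1$, and of order $1/r$ when $\rho=1$.

For fixed $\delta$, each client exchanges $\tilde O(\kappa rk)$ numbers in total. Up to logarithms, this is the size of one right factor of rank $\kappa r$. Splitting the messages gives $\tilde O(\kappa)$ rounds with exactly $r$ rows each. If $F(0)$ is known within a factor of two, $O(\delta^{-1}\log^2\Gamma)$ bits per number suffice (Lemma C.3).

For part (ii), the proof applies Assumption 4.1 only to stacks of rank $O(\kappa r\delta^{-1}\log(2/\varepsilon))$. Restricted smoothness and strong convexity of $F$ at that rank are therefore enough.

## 5 Communication lower bound

In this section, clients know their losses completely, have unlimited computation, and write arbitrary bits on a public board. Randomization and any number of rounds are allowed. At the end, client $i$ outputs $\hat W_i$.

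We restrict attention to instances that satisfy Assumption 4.1 and in which *each client's minimizer has rank at most $r$*. A protocol *achieves* a loss bound if, on every such instance, both that bound and $\operatorname{rank}\hat W\le R$ hold with probability at least $2/3$.

**Theorem 5.1 (Exponential communication beyond the frontier).** *Let $d\ge r$ and $\kappa>1$.*

*(i)* Ratio. *Fix $1\le\rho<\kappa$ and $1\le\alpha<\alpha(\kappa,\rho)$. There are $c,c_1,\varepsilon>0$ and $N$, depending only on $(\kappa,\rho,\alpha)$, with the following property. If $r\ge c_1$, $k\ge c_1r$, and $R\le\rho r$, then every $N$-client protocol that achieves*

$$F(\hat W)\le\alpha\,\mathrm{OPT}_r+\varepsilon F(0)$$

*uses at least $e^{cr^2}$ bits in the worst case.*

*(ii)* Threshold. *Fix $\gamma\in(0,1)$. There are $c,c_1>0$, depending only on $(\kappa,\gamma)$, with the following property. If $rk\ge c_1$ and $r\le R\le(1-\gamma)R^\star$, then for some $N\le c_1k/r$, every $N$-client protocol that achieves*

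$$F(\hat W)\le\mathrm{OPT}_r+\tfrac\gamma4\Delta$$

*uses at least $e^{crk}$ bits in the worst case.*

**Corollary 5.2 (One round at unchanged rank).** *Under Assumption 4.1, suppose each client trains to its minimizer, and each minimizer has rank at most $r$. One round of PERSIA then gives $F(\hat W)\le\kappa\,\mathrm{OPT}_r$. On this class, every fixed ratio $1\le\alpha<\kappa$ at rank $r$ requires $e^{\Omega(r^2)}$ bits, once $r$ and $k/r$ are large enough and $d\ge r$.*

## 6 Results and Discussion

**Rank and loss follow an additive law.** For $1\le\rho\le\kappa$, the frontier can be written as

$$\operatorname{arcosh}\sqrt\alpha+\operatorname{arcosh}\sqrt\rho=\operatorname{arcosh}\sqrt\kappa .$$

Table 1 shows that the first increase in rank is the most valuable.

*Table 1: The threshold ratio $\alpha(\kappa,\rho)$, rounded.*

| | $\rho=1$ | $\rho=2$ | $\rho=4$ | $\rho=8$ |
|---|---|---|---|---|
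| $\kappa=4$ | 4 | 1.20 | 1 | 1 |
| $\kappa=10$ | 10 | 2.17 | 1.27 | 1.01 |
| $\kappa=100$ | 100 | 17.6 | 7.65 | 3.84 |

**The threshold at finite width.** The rank $R^\star$ solves

$$\frac{R^\star}{k-R^\star}=\kappa\,\frac r{k-r}.$$

For $\kappa=1$, this gives $R^\star=r$, in agreement with the exact optimality of PERSIA. For wide layers, it tends to $\kappa r$. Theorem 5.1(ii) applies even when $r=1$.

**Private left factors do not move the frontier.** SOFA accesses only right Gram matrices and uses one gradient per aggregation. The lower bound permits both factors to be sent and allows unlimited local training.

**Centralized optimization.** A centralized method that receives $b$ bits from each value or gradient query can be simulated on the public board with $O(Nb)$ bits per query, if each client answers for its own block. Theorem 5.1 therefore also gives exponential query lower bounds at polynomial precision.

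**Scope.** The lower bound is a worst-case statement about nonquadratic losses. Each hard loss is specified by a list of at most $K$ items, and the proof shows that order $K$ bits are needed, for $K$ up to exponential size. It does not apply to losses with short descriptions, which clients could send in full. We do not claim that the round count of SOFA is optimal. Nonconvex losses, stochastic gradients, and interactions between layers are not covered.

## 7 Conclusion

For smooth, strongly convex losses on one layer, the worst-case quality of a shared LoRA subspace obeys an exact trade-off with its rank. At unchanged rank, with low-rank local optima, a single whitened SVD already lies on this frontier. At any fixed factor above $R^\star$, soft aggregation converges to the rank-$r$ optimal value or below at an accelerated rate. In large dimensions, crossing the frontier requires exponential communication.

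## ORGANIZATION OF THE APPENDIX

- **Appendix A** states the algorithm.
- **Appendix B** proves Propositions 3.1 to 3.3.
- **Appendix C** proves Theorem 4.3 and its finite-precision version.
- **Appendix D** proves Theorem 5.1 and Corollary 5.2.

## A ALGORITHM

Define

$$\mu_0:=\frac\mu{1+\delta},\qquad \sigma:=\mu-\mu_0=\delta\mu_0,\qquad \kappa_0:=\frac L{\mu_0},\qquad \theta:=\sqrt{\frac\sigma L},\qquad r':=(1+\delta)r .$$

Let $T:=\lceil\theta^{-1}\log(2/\varepsilon)\rceil$. Every call to Soft uses failure probability $\beta_0=\beta/(T+1)$.

**Algorithm 1: SOFA for personalized FL**

1. Every client sets $X_i=Z_i=0$.
2. Repeat $T$ times:
   - **Client side.** Set $Y_i=(X_i+\theta Z_i)/(1+\theta)$ and
   $$C_i=(1-\theta)Z_i+\theta Y_i-\tfrac\theta\sigma\big(\nabla f_i(Y_i)-\mu_0Y_i\big).$$
   - **Aggregation.** Compute $P=\mathrm{Soft}(C,\eta,r)$ with $\eta=\theta/\delta$.
   - **Client side.** Set $Z_i\leftarrow C_i(\eta I+P)^{-1}P$, and then $X_i\leftarrow(1-\theta)X_i+\theta Z_i$.
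3. Every client sets $V_i=X_i-\nabla f_i(X_i)/L$.
4. Run $\mathrm{Soft}(V,1/(\kappa_0-1),r')$. Broadcast the matrix $A$ with rows $v_1^\top,\dots,v_{\min\{R,s\}}^\top$.
5. Every client sets $B_i=V_iA^\top$.

## B PROOFS OF PROPOSITIONS

Scalar functions act on symmetric matrices through their eigenvalues. We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\delta_1:=\delta/9$. Note that $(1+\delta_1)^6\le e^{2\delta/3}\le1+\delta$.

### B.1 Auxiliary lemmas

**Lemma B.1.** *If $S_1,S_2\succeq0$, then $\|S_1-(S_1-S_2)_+\|^2\le\langle S_1,S_2\rangle$.*

*Proof.* Write $S_1-S_2=S_+-S_-$ with $S_\pm\succeq0$ and $\langle S_+,S_-\rangle=0$. Then $S_1-S_+=S_2-S_-$, so

$$\|S_1-S_+\|^2=\langle S_1,S_2\rangle-\langle S_1,S_-\rangle-\langle S_+,S_2\rangle\le\langle S_1,S_2\rangle.\qquad\square$$

**Lemma B.2 (Subspace iteration).** *Let $s<k$, and take $t$ as in Proposition 3.1. With probability at least $1-\beta_0$,*

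$$M\preceq\max(\Pi M\Pi,\lambda)+\delta_1\lambda I\qquad\text{for all }\lambda\ge(1+\delta_1)^3\omega_s .$$

*Proof.* Work in an eigenbasis $e_j$ of $M$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_k$. Split $Q_0$ into its first $s$ rows $Q_1$ and its remaining rows $Q_2$.

**Step 1: the random start.** The distance from a row of $Q_1$ to the span of its other rows is distributed as $|\mathcal N(0,1)|$. With probability at least $1-\beta_0/2$, all these distances are at least $\beta_0/(2s)$. Their inverse squares sum to $\|Q_1^{-1}\|^2$. By Markov's inequality, $\|Q_0\|^2\le2k^2/\beta_0$ with probability at least $1-\beta_0/2$. On both events,

$$\|Q_2Q_1^{-1}\|_2\le(2k/\beta_0)^3 .$$

Put $\zeta:=(2k/\beta_0)^3(1+\delta_1)^{-t}$. The choice of $t$ ensures $2s\zeta\le\delta_1^2/4$.

If $\lambda_s=0$, then $\Pi$ projects onto the range of $M$, and the claim is immediate. Otherwise, write $M=\operatorname{diag}(\Lambda_1,\Lambda_2)$ with $\Lambda_1$ of size $s$. The range of $\Pi$ consists of the vectors

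$$z=\big(y,\ \Lambda_2^tQ_2Q_1^{-1}\Lambda_1^{-t}y\big),\qquad y\in\mathbb R^s. \tag{7}$$

**Step 2: the smallest retained eigenvalue.** The coordinates of $z$ whose eigenvalues are below $\lambda_s/(1+\delta_1)$ have total norm at most $\zeta\|z\|$. Hence

$$\omega_s\ge\frac{(1-\zeta^2)\lambda_s}{1+\delta_1}\ge\frac{\lambda_s}{(1+\delta_1)^2}.$$

The right side of the claim increases with $\lambda$. It is therefore enough to treat $\lambda=(1+\delta_1)\lambda_s$.

**Step 3: the part above $\lambda$.** If $\lambda_j>\lambda$, then $j<s$, and taking $y=e_j$ in (7) gives

$$\lambda_j\|e_j-\Pi e_j\|\le\lambda_j(2k/\beta_0)^3(\lambda_s/\lambda_j)^t\le\zeta\lambda .$$

Write $M-\lambda I=E_+-E_-$ in positive and negative parts. Summing over these $j$ gives $\|E_+-\Pi E_+\Pi\|_*\le2s\zeta\lambda$. Since $\langle E_+,E_-\rangle=0$ and $\|E_-\|_2\le\lambda$,

$$\langle\Pi E_+\Pi,\Pi E_-\Pi\rangle=\langle\Pi E_+\Pi-E_+,E_-\rangle\le2s\zeta\lambda^2 .$$

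The positive part of $\Pi E_+\Pi-\Pi E_-\Pi$ is $(\Pi M\Pi-\lambda I)_+$. Lemma B.1 now yields

$$\|E_+-(\Pi M\Pi-\lambda I)_+\|_2\le\big(2s\zeta+\sqrt{2s\zeta}\big)\lambda\le\delta_1\lambda .$$

The claim follows from $M\preceq\lambda I+E_+$. $\square$

### B.2 Proof of Proposition 3.1

If $s<k$, work on the event of Lemma B.2, and note that $s>x'$.

Suppose first that at most $x'$ of the $\omega_j$ are positive. If $s=k$, then $M=\Pi M\Pi$. If $s<k$, then $\omega_s=0$, and the lemma with $\lambda=0$ gives $M\preceq\Pi M\Pi$. In both cases $CP=C$. Thus $GP=G$, and (3) follows from $P'\preceq I$.

Now suppose that $P$ is defined by (2). We claim that

$$M\preceq\max(\Pi M\Pi,\eta^2w^2)+\delta\eta^2w^2I. \tag{8}$$

This is clear if $s=k$. If $s<k$, the $p_j$ are nonincreasing, so $p_s\le x'/s$. By (1), this is less than both $1$ and $\delta_1\eta$. Hence $\omega_s\le(1+\delta_1)^2\eta^2w^2$. Lemma B.2 with $\lambda=(1+\delta_1)^5\eta^2w^2$ proves (8), because $(1+\delta_1)^6\le1+\delta$.

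Put $g_j:=\omega_j/(\eta+p_j)^2$. Multiplying (8) on both sides by $(\eta I+P)^{-1}$ gives

$$G^\top G\preceq(1+\delta)w^2I+\sum_j(g_j-w^2)_+\,v_jv_j^\top .$$

By (2), $g_j\le w^2$ when $p_j=0$, $g_j=w^2$ when $0<p_j<1$, and $g_j\ge w^2$ when $p_j=1$. Therefore $(g_j-w^2)_+=p_j(g_j-w^2)$. For $P'\in\mathcal P_x$, we obtain

$$\operatorname{tr}(GP'G^\top)\le x'w^2+\sum_jp_j(g_j-w^2)=\sum_jp_jg_j .$$

If $p_j>0$, then $v_j$ lies in the range of $\Pi$, so $v_j^\top Mv_j=\omega_j$. The last sum therefore equals $\operatorname{tr}(GPG^\top)$. $\square$

### B.3 Proof of Proposition 3.2

Let $\alpha:=\alpha_k(\kappa,x',R)$ and $y_j:=\|Vv_j\|^2$. Let $s_0\le s$ be the number of positive $\omega_j$. We must show that

$$\sum_{j>\min\{R,s\}}y_j\le\alpha\sum_{j=1}^k\varphi_\kappa(p_j)\,y_j .$$

For $j>s_0$, we have $\varphi_\kappa(p_j)=1$, so these terms satisfy the inequality one by one.

For $j\le s_0$, the values $y_j=\omega_j$ are nonincreasing. Such a sequence is a nonnegative combination of indicators of initial segments $\{1,\dots,n\}$. It remains to check each segment. The function $\varphi_\kappa$ is convex and nonincreasing, and $\sum_jp_j\le x'$. Jensen's inequality and (4) give

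$$\alpha\sum_{j\le n}\varphi_\kappa(p_j)\ge\alpha\,n\,\varphi_\kappa(x'/n)\ge(n-R)_+ .\qquad\square$$

### B.4 Proof of Proposition 3.3

**(i)** Put $u:=\rho(\kappa-1)$ and $v:=\kappa(\rho-1)$. For $0<p<1$, direct expansion gives

$$\frac{1-\rho p}{\varphi_\kappa(p)}=1+up-\frac{vp}{1-p}=1+u+v-u(1-p)-\frac v{1-p}.$$

If $u\le v$, the supremum is $1$, approached as $p\to0$. If $u>v$, the arithmetic–geometric mean inequality shows that it is $1+(\sqrt u-\sqrt v)^2$, approached as $1-p\to\sqrt{v/u}$. For the second statement, take $\rho=R/x$ and $p=x/n$ for each $n>R$.

**(ii)** For $n\le k$,

$$n\big(1-\varphi_\kappa(x/n)\big)\le\frac{\kappa xn}{n+(\kappa-1)x}\le R^\star(\kappa,x,k).$$

So (4) holds with $\alpha=1$.

**(iii)** For $n\ge R+1$, we have $n\varphi_\kappa(x/n)\ge(n-x)/\kappa$ and $(n-R)/(n-x)\le1/(1+R-x)$. $\square$

## C PROOF OF THE CONVERGENCE THEOREM

### C.1 Setting and notation

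For $x\ge1$, define the convex function

$$\Omega_x(W):=\sup_G\Big\{\langle G,W\rangle-\tfrac12\max_{P\in\mathcal P_x}\operatorname{tr}(GPG^\top)\Big\}.$$

Taking $G=W$ shows that $\Omega_x(W)\ge\frac12\|W\|^2$. If $P\in\mathcal P_x$, then $\langle G',GP\rangle\le\frac12\operatorname{tr}(G'PG'^\top)+\frac12\operatorname{tr}(GPG^\top)$ for all $G'$. Hence

$$\Omega_x(GP)\le\tfrac12\operatorname{tr}(GPG^\top). \tag{9}$$

In particular, $\Omega_x(W)=\frac12\|W\|^2$ whenever $\operatorname{rank}W\le x$.

Consider a call to Soft for which (3) holds, and put $Z=GP$. Then $C=Z+\eta G$. From (9), (3), and the definition of $\Omega_x$,

$$\Omega_{x'}(Z)\le\tfrac12\langle G,Z\rangle\le\Omega_x(W)+\langle G,Z-W\rangle\qquad\text{for all }W. \tag{10}$$

Each call uses fresh randomness, so all $T+1$ calls satisfy (10) with probability at least $1-\beta$. We work on this event.

Let $W^\star$ attain $\mathrm{OPT}_r$, and define

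$$H(W):=F(W)-\tfrac{\mu_0}2\|W\|^2,\qquad \Psi(W):=H(W)+\mu_0\Omega_{r'}(W).$$

The function $H$ is $\sigma$-strongly convex and $(L-\mu_0)$-smooth. Also, $H(W^\star)+\mu_0\Omega_r(W^\star)=\mathrm{OPT}_r$.

### C.2 Descent and rounding

**Lemma C.1 (Accelerated descent).** *After $T$ iterations, $\Psi(X)\le\mathrm{OPT}_r+\varepsilon\Delta$.*

*Proof.* Consider one iteration $(X,Z)\mapsto(X^+,Z^+)$. Let $\bar Z:=(1-\theta)Z+\theta Y$, and let $\ell$ be the linearization of $H$ at $Y$. The update rules and $\sigma\eta=\theta\mu_0$ give

$$X^+-Y=\theta(Z^+-\bar Z),\qquad \theta\big(\nabla H(Y)+\mu_0G\big)=\sigma(\bar Z-Z^+).$$

Smoothness, convexity, and $L\theta^2=\sigma$ imply

$$\Psi(X^+)\le(1-\theta)\Psi(X)+\theta\big[\ell(Z^+)+\mu_0\Omega_{r'}(Z^+)\big]+\tfrac\sigma2\|Z^+-\bar Z\|^2 .$$

By (10) with $W=W^\star$, the middle term is at most

$$\theta\big[\ell(W^\star)+\mu_0\Omega_r(W^\star)\big]+\sigma\langle\bar Z-Z^+,Z^+-W^\star\rangle .$$

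We now use three relations:

$$\begin{aligned}
2\langle\bar Z-Z^+,Z^+-W^\star\rangle&=\|\bar Z-W^\star\|^2-\|Z^+-W^\star\|^2-\|Z^+-\bar Z\|^2,\\
\|\bar Z-W^\star\|^2&\le(1-\theta)\|Z-W^\star\|^2+\theta\|Y-W^\star\|^2,\\
\ell(W^\star)+\tfrac\sigma2\|Y-W^\star\|^2&\le H(W^\star).
\end{aligned}$$

They show that $\mathcal E:=\Psi(X)-\mathrm{OPT}_r+\frac\sigma2\|Z-W^\star\|^2$ satisfies

$$\mathcal E^+\le(1-\theta)\,\mathcal E. \tag{11}$$

Rescaling $W^\star$ preserves its rank, so $\langle\nabla F(W^\star),W^\star\rangle=0$. Strong convexity then gives $\frac\mu2\|W^\star\|^2\le\Delta$. Initially, therefore, $\mathcal E\le2\Delta$. Iterating (11) proves the lemma. $\square$

**Lemma C.2 (Final aggregation).** *The output satisfies $F(\hat W)\le\hat\alpha\,\Psi(X)$.*

*Proof.* Put $L_0:=L-\mu_0$. The last call has $\eta=\mu_0/L_0$. Let

$$C:=X-\nabla H(X)/L_0=(1+\eta)V,\qquad h_0:=H(X)-\tfrac{L_0}2\|X-C\|^2 .$$

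**Step 1: an upper model for $F$.** By smoothness, for every $W$,

$$F(W)\le h_0+\tfrac{L_0}2\|W-C\|^2+\tfrac{\mu_0}2\|W\|^2=h_1+\tfrac L2\|W-V\|^2, \tag{12}$$

where $h_1:=h_0+\mu_0\|C\|^2/(2(1+\eta))$. Taking $W=V$ shows that $h_1\ge0$.

**Step 2: a lower bound for $\Psi(X)$.** Inequality (3) is homogeneous. So (10) holds with $x=r'$, $G=C(\eta I+P)^{-1}$, and $Z=GP$. Since $L_0(Z-C)=-\mu_0G$,

$$\tfrac{L_0}2\|X-C\|^2\ge\tfrac{\mu_0\eta}2\|G\|^2-\mu_0\langle G,X-Z\rangle .$$

By (10), $\Omega_{r'}(X)\ge\frac12\langle G,Z\rangle+\langle G,X-Z\rangle$. Combining the two bounds gives

$$\Psi(X)\ge h_0+\tfrac{\mu_0}2\operatorname{tr}\big(C(\eta I+P)^{-1}C^\top\big).$$

For $p\in[0,1]$, we have the scalar identity

$$\mu_0(1+\eta)^2\Big(\frac1{\eta+p}-\frac1{\eta+1}\Big)=L\,\frac{\eta(1-p)}{\eta+p}=L\,\varphi_{\kappa_0}(p).$$

Therefore

$$\Psi(X)\ge h_1+\tfrac L2\operatorname{tr}\big(V\varphi_{\kappa_0}(P)V^\top\big). \tag{13}$$

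**Step 3: rounding.** Apply (12) to $\hat W=VA^\top A$, and then use Proposition 3.2 and (13). Since $h_1\ge0$ and $\hat\alpha\ge1$,

$$F(\hat W)\le h_1+\hat\alpha\big(\Psi(X)-h_1\big)\le\hat\alpha\,\Psi(X).$$

When $\hat\alpha=1$, the sign of $h_1$ is not needed. $\square$

### C.3 Proof of Theorem 4.3

Lemmas C.1 and C.2 give (6). Part (i) follows from Proposition 3.3(i) and (iii), with $(1+\delta)^2r-r\le3\delta r$. Part (ii) follows from Proposition 3.3(ii), because

$$R^\star\big((1+\delta)\kappa,(1+\delta)^2r,k\big)\le(1+\delta)^3R^\star .$$

Each call takes $O(\delta^{-1}\log\Gamma)$ rounds. The first $T$ calls have $\delta\eta=\theta$, so $s=O(r\sqrt{\kappa/\delta})$. The last call has $s=O(r\kappa/\delta)$, and we split each of its messages into $O(\sqrt{\kappa/\delta})$ pieces. Summing gives the stated round count. $\square$

### C.4 Finite precision

**Lemma C.3.** *Suppose $F(0)>0$ is known within a factor of two. Then Theorem 4.3 holds, with $2\varepsilon$ in place of $\varepsilon$ in the loss bounds, when every transmitted number is an integer of $O(\delta^{-1}\log^2\Gamma)$ bits.*

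*Proof.* Choose a grid width $h$ of order $\Gamma^{-c}F(0)/\mu$, for a large absolute constant $c$. In each call, client $i$ rounds the entries of $C_i^\top C_i$ to multiples of $h$ and adds $khI$. The sum $\tilde M$ satisfies $M\preceq\tilde M\preceq M+2NkhI$.

Round $Q_0$ to a grid of width $\Gamma^{-O(1)}$. This changes the bound in Step 1 of Lemma B.2 by at most a constant factor, which the constant in $t$ absorbs. Run subspace iteration on $\tilde M/h$ in exact integer arithmetic. The clients compute $P$ and $A$ themselves from the last two products.

**Error.** The matrix $\tilde M$ is the Gram matrix of $C$ with extra rows of total squared norm at most $\xi:=2Nk^2h$. Apply Propositions 3.1 and 3.2 to this enlarged stack. For the original stack, (3) holds with additive error $\xi/\eta^2$, and (5) holds after adding $\xi$ to its trace.

These errors enter (11), (13), and the rounding step additively. Their total contribution to (6) is at most $\hat\alpha\mu\xi\,\Gamma^{O(1)}$, with an exponent independent of $c$. A gradient step from zero, truncated to rank $r$, shows that

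$$\Delta\ge\frac{r\|\nabla F(0)\|^2}{2Lk}\ge\frac{rF(0)}{\kappa k}.$$

For large $c$, the contribution is therefore at most $\hat\alpha\varepsilon\Delta$.

**Bit length.** Throughout the run, $\mathcal E\le3F(0)$ and $\Psi\ge F\ge0$. Hence $\|Z-W^\star\|^2\le8F(0)/\sigma$. The points $X$ and $Y$ are convex combinations of iterates $Z$. Also, $\|W^\star\|^2\le2F(0)/\mu$ and $\|\nabla F(0)\|^2\le2LF(0)$. It follows that the entries of $\tilde M/h$ are at most $\Gamma^{O(1)}$. After $t+1$ multiplications, every integer has $O(\delta^{-1}\log^2\Gamma)$ bits. The protocol aborts if this length is exceeded, which can happen only on the failure event. $\square$

## D PROOF OF THE LOWER BOUND

### D.1 Facts used

**Set disjointness** (Gronemeier, 2009; Jayram, 2009). Suppose $\nu\ge2$ players hold sets $S_1,\dots,S_\nu\subseteq\{1,\dots,K\}$. The sets are either pairwise disjoint, or have one common element and are otherwise disjoint. A randomized public-board protocol that distinguishes these cases with probability at least $2/3$ uses $\Omega(K/\nu)$ bits.

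**Projections with constant diagonal** (Horn, 1954). For integers $1\le a<b$, there is a real $b\times b$ orthogonal projection of rank $a$ whose diagonal entries all equal $a/b$.

**Traces of random orthogonal matrices.** If $O$ is Haar distributed on the orthogonal group of $\mathbb R^m$, then

$$\mathbb E\,e^{z\operatorname{tr}O}\le e^{z^2/2}\qquad\text{for all }z\in\mathbb R. \tag{14}$$

Indeed, the odd moments vanish. The moment of order $2j$ is the dimension of the space of invariant tensors in $(\mathbb R^m)^{\otimes2j}$. This space is spanned by the $(2j-1)!!$ pairings (Weyl, 1939), so each moment is at most the corresponding Gaussian moment.

### D.2 Many nearly uncorrelated subspaces

Fix integers $1\le a<b$, $m\ge1$, and $\nu\ge2$, with $d\ge m$ and $k\ge bm$. Put

$$p:=\frac ab,\qquad q:=1-\varphi_\kappa(p)=\frac{\kappa p}{1+(\kappa-1)p}.$$

Divide $bm$ input coordinates into $b$ blocks of size $m$. Let $J_\tau\in\mathbb R^{m\times bm}$ select block $\tau$. We pad matrices with zeros when they are used as updates in $\mathbb R^{d\times k}$.

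**Lemma D.1 (Decoys).** *Suppose*

$$K\le b^{-1/2}\exp\Big(\frac{m^2(b-a)}{4a\nu^2}\Big). \tag{15}$$

*There are orthogonal projections $P_1,\dots,P_K$ of rank $am$ such that $D_{\tau j}:=J_\tau P_j-pJ_\tau$ satisfies, for all $\tau$ and all $j\ne l$,*

$$\langle D_{\tau j},J_\tau\rangle=0,\qquad \|D_{\tau j}\|^2=mp(1-p),\qquad \langle D_{\tau j},D_{\tau l}\rangle\le\frac{mp(1-p)}\nu .$$

*Proof.* Let $\pi$ be a $b\times b$ projection of rank $a$ with diagonal $p$. Then $|\pi_{\tau\tau'}|\le p$ and $\sum_{\tau'\ne\tau}\pi_{\tau\tau'}^2=p(1-p)$.

Draw independent Haar matrices $O_{j\tau}$ of size $m$, and give $P_j$ the blocks $\pi_{\tau\tau'}O_{j\tau}O_{j\tau'}^\top$. This matrix is orthogonally conjugate to $\pi\otimes I_m$, so it is a projection of rank $am$. Block $\tau$ of $D_{\tau j}$ is zero, and its other blocks are $\pi_{\tau\tau'}O_{j\tau}O_{j\tau'}^\top$. This proves the two equalities.

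For $j\ne l$,

$$\langle D_{\tau j},D_{\tau l}\rangle=\sum_{\tau'\ne\tau}\pi_{\tau\tau'}^2\operatorname{tr}\big(O_{j\tau'}O_{j\tau}^\top O_{l\tau}O_{l\tau'}^\top\big).$$

Condition on everything except the $O_{j\tau'}$ with $\tau'\ne\tau$. The matrices inside the traces are then independent and Haar distributed. By (14), the sum is sub-Gaussian with variance proxy $\sum_{\tau'\ne\tau}\pi_{\tau\tau'}^4\le p^3(1-p)$. It exceeds $mp(1-p)/\nu$ with probability at most

$$\exp\Big(-\frac{m^2(1-p)}{2p\nu^2}\Big)=\exp\Big(-\frac{m^2(b-a)}{2a\nu^2}\Big).$$

There are at most $bK^2/2$ such events. By (15), their total probability is at most $1/2$. $\square$

### D.3 The hard losses

For $S\subseteq\{1,\dots,K\}$, let $\mathcal K_{\tau,S}$ be the convex hull of $0$ and the matrices $(q/p)D_{\tau j}$ with $j\in S$. Define

$$f_{\tau,S}(U):=\frac\mu2\|U-J_\tau\|^2+\frac{L-\mu}2\operatorname{dist}^2\big(U-J_\tau,\ \mathcal K_{\tau,S}\big).$$

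Half the squared distance to a closed convex set is convex and $1$-smooth. So this loss satisfies Assumption 4.1. Its minimum is zero, attained at the rank-$m$ matrix $J_\tau$.

Given $S_1,\dots,S_\nu$, create $N=b\nu$ clients with the losses $f_{\tau,S_l}$. Each $\mathcal K_{\tau,S}$ contains zero and is orthogonal to $J_\tau$. Therefore $F(0)=\nu bmL/2$, whatever the sets are.

**Lemma D.2 (Gap).**

*(a) If the sets have a common element, then $\mathrm{OPT}_{am}\le(1-q)F(0)$.*

*(b) If the sets are pairwise disjoint, then*

$$\mathrm{OPT}_R\ge\Big(1-\frac R{bm}-q\sqrt{\frac{8R}{\nu am}}\Big)F(0).$$

*Proof.* **(a)** Let $j$ be the common element. Give each client of type $\tau$ the update

$$U=(q/p)J_\tau P_j=qJ_\tau+(q/p)D_{\tau j}.$$

The stack has rank at most $am$. The distance from $U-J_\tau$ to $\mathcal K_{\tau,S_l}$ is at most $(1-q)\sqrt m$. Using $q(1-p)/(\kappa p)=1-q$, we obtain

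$$f_{\tau,S_l}(U)\le\frac{Lm}2\Big[(1-q)^2+\frac{q^2(1-p)}{\kappa p}\Big]=\frac{Lm}2(1-q).$$

**(b)** Take any stack of rank at most $R$, and let $\Pi$ project onto its row space. Put $u_\tau:=\|J_\tau\Pi\|$, so that $\sum_\tau u_\tau^2\le R$.

Every client update $U$ satisfies $U(I-\Pi)=0$. Hence $\|U-J_\tau\|^2\ge m-u_\tau^2$. For $Y\in\mathcal K_{\tau,S}$, orthogonality to $J_\tau$ gives

$$\|U-J_\tau-Y\|^2\ge\|(J_\tau+Y)(I-\Pi)\|^2\ge m-u_\tau^2-2\langle Y,J_\tau\Pi\rangle .$$

A linear function attains its maximum over $\mathcal K_{\tau,S}$ at a generating point. Therefore

$$f_{\tau,S_l}(U)\ge\frac L2(m-u_\tau^2)-\frac{Lq}p\,z_{\tau l},\qquad z_{\tau l}:=\max\big(\{0\}\cup\{\langle D_{\tau j},J_\tau\Pi\rangle:j\in S_l\}\big).$$

Fix $\tau$, and choose a maximizing index for each $l$ with $z_{\tau l}>0$. These indices are distinct, because the sets are disjoint. By Lemma D.1, the sum of the corresponding $D_{\tau j}$ has squared norm at most $2\nu mp$. Cauchy–Schwarz gives

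$$\sum_lz_{\tau l}\le u_\tau\sqrt{2\nu mp}.$$

Sum over $\tau$ and use $\sum_\tau u_\tau\le\sqrt{bR}$. The total loss is at least

$$\frac{\nu L}2(bm-R)-\frac{Lq}p\sqrt{2\nu mp\,bR}.$$

Dividing by $F(0)=\nu bmL/2$ and using $pb=a$ proves (b). $\square$

### D.4 Proof of Theorem 5.1

**The reduction.** In both parts we choose $am\le r$. Thus $\mathrm{OPT}_r\le\mathrm{OPT}_{am}$, and every client minimizer has rank at most $r$. Let $K$ be the largest integer allowed by (15).

Player $l$ of a disjointness instance simulates the $b$ clients that use $S_l$. Suppose there are $z\ge0$ and $g>0$, with $z+g\le1$, such that a successful run has loss at most $zF(0)$ in the intersecting case and at least $(z+g)F(0)$ in the disjoint case.

After the run, each player announces its total loss, capped at $F(0)$, to precision $gF(0)/(4\nu)$. The announcements decide disjointness. The protocol must therefore use at least

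$$\Omega(K/\nu)-O\big(\nu\log(\nu/g)\big) \tag{16}$$

bits. It remains to choose the parameters.

**Part (i).** By Proposition 3.3(i), there is a rational $p=a/b\in(0,1)$ with

$$5\varepsilon:=1-\rho p-\alpha\varphi_\kappa(p)>0 .$$

Set $m=\lfloor r/a\rfloor$ and $\nu=\lceil16\rho/\varepsilon^2\rceil$. For large $r$ and $k\ge br$, we have

$$k\ge bm,\qquad \frac R{bm}\le\rho p+\varepsilon,\qquad \frac R{am}\le2\rho .$$

By Lemma D.2, a successful run has loss at most $(\alpha\varphi_\kappa(p)+\varepsilon)F(0)$ in the intersecting case. In the disjoint case, its loss is at least

$$(1-\rho p-2\varepsilon)F(0)=\big(\alpha\varphi_\kappa(p)+3\varepsilon\big)F(0).$$

The numbers $a$, $b$, $\nu$, and $g=2\varepsilon$ are constants, while $\log K=\Omega(r^2)$. Bound (16) proves the claim.

**Part (ii).** Set

$$m=\max\{1,\lfloor\gamma r/2\rfloor\},\qquad a=\lfloor r/m\rfloor,\qquad b=\lfloor k/m\rfloor,\qquad \nu=\lceil512\kappa/\gamma^2\rceil .$$

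Then $m\ge\gamma r/4$, $a\le4/\gamma$, $am\ge(1-\gamma/2)r$, and $bm\ge(1-\gamma/2)k$. Since $r\le(1-\gamma)R^\star\le(1-\gamma)k$, we have $(b-a)m\ge\gamma k/2$. Consequently,

$$\frac{m^2(b-a)}a\ge\frac{\gamma^3rk}{32},\qquad N=b\nu\le\frac{4\nu k}{\gamma r}.$$

The function $R^\star(\kappa,\cdot,\cdot)$ is increasing in both arguments and homogeneous of degree one. Hence

$$bmq=R^\star(\kappa,am,bm)\ge(1-\gamma/2)R^\star .$$

Since $1-\gamma\le(1-\gamma/2)^2$, it follows that $R/(bm)\le(1-\gamma/2)q$. Also, $R/(am)\le q/p\le\kappa$.

In the intersecting case, Lemma D.2(a) shows that a successful run has loss at most

$$(1-\tfrac\gamma4)\mathrm{OPT}_r+\tfrac\gamma4F(0)\le\big(1-q+\tfrac\gamma4q\big)F(0).$$

In the disjoint case, Lemma D.2(b) shows that its loss is at least $(1-q+\frac{3\gamma}8q)F(0)$. The gap is $g=\gamma q/8\ge\gamma/(8k)$. For large $rk$, we have $\log K=\Omega(rk)$, so (16) proves the claim. $\square$

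### D.5 Proof of Corollary 5.2

Let $W^\circ$ be the stack of client minimizers. PERSIA returns $\hat W=W^\circ\Pi$, where $\Pi$ projects onto the leading $r$ eigenvectors of $W^{\circ\top}W^\circ$. By the Eckart–Young theorem, $\hat W$ is a nearest matrix to $W^\circ$ among those of rank at most $r$. With $W^\star$ attaining $\mathrm{OPT}_r$, Assumption 4.1 gives

$$F(\hat W)\le\tfrac L2\|\hat W-W^\circ\|^2\le\tfrac L2\|W^\star-W^\circ\|^2\le\kappa\,\mathrm{OPT}_r .$$

The lower bound is Theorem 5.1(i) with $\rho=1$, since $\alpha(\kappa,1)=\kappa$. $\square$
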